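# Concurrent Linear and Kernel Bandits with Uncoordinated Agents via Randomized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Running experiments concurrently saves time, but each one must be chosen without the results of the others. A popular way to choose them is parallel Thompson sampling, in which $N$ agents independently perturb a shared least-squares fit and act greedily. Its known worst-case guarantees in dimension $d$ charge an additive $\widetilde O(Nd)$ for parallelism. Agents who all take the same action pay no more than this, so it has remained open how much the randomization saves. We settle the question up to logarithmic factors. With at most $M$ actions, fixed or drawn at random, the additive cost is $\widetilde O(N\min\{d^{1/3},\log M\})$ for both synchronous and asynchronous agents. A matching lower bound holds for every choice of perturbations, including non-Gaussian and correlated ones. For kernel bandits with $T$ evaluations and information gain $\gamma$, we obtain worst-case regret $\widetilde O(\gamma\sqrt T+N)$, with no initialization phase and no knowledge of pending actions.

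## 1 Introduction

A bandit learner collects reward while finding out which actions are rewarding. In protein design, hyperparameter tuning and recommendation, many actions are tried at once and feedback arrives in only a few waves. The learner must then decide how to divide exploration among trials that cannot inform one another.

Randomized least squares offers a simple answer. Each agent adds its own Gaussian noise to the common data, fits a model, and takes the action that its model prefers. With linear rewards this is Thompson sampling (Agrawal & Goyal, 2013), whose parallel form is widely used (Hernández-Lobato et al., 2017; Kandasamy et al., 2018). Chen et al. (2025) build concurrent reinforcement learning on this mechanism. Their agents refit on privately perturbed copies of the last episode, anchored at the previous shared estimate, so that independent noise takes the place of an explicit division of labor.

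We take this idea to linear and kernel bandits, where it bears on an unresolved question. Chan et al. (2021) bound the regret of parallel UCB and parallel Thompson sampling by the sequential bound plus a *burn-in* of $N\kappa$. They single out the scaling of $\kappa$ as an important question, since this term dominates when there are many agents and few waves of feedback. Without further geometric assumptions they obtain $\kappa=\widetilde O(d)$. That is the right order for agents who all act alike, as $d$ orthogonal actions show. It gives no credit to randomization.

**Our Contributions** We determine the burn-in of parallel Thompson sampling in the worst case over the reward parameter.

- For fixed or i.i.d. sets of at most $M$ actions, $\kappa=\widetilde O(\min\{d^{1/3},\log M\})$ (Theorem 2). The leading term is the usual sequential one, up to logarithms. No eigenvalue, margin or curvature condition is needed.
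- For kernel bandits on a cube, the burn-in is $O(N\log^2(eT))$, whatever the information gain (Corollary 3).
- No algorithm that acts greedily on perturbed parameters achieves a smaller $\kappa$, up to logarithms (Theorem 5).

The upper bound rests on two inequalities for Gaussian maxima (Lemmas 9 and 10). They show that the regret can stay large after the sampled actions have been measured only if the expected perturbed optimum falls by a definite fraction.

**Related Work** Desautels et al. (2014) and Kandasamy et al. (2018) control the cost of parallel Gaussian process optimization through an initial phase of uncertainty sampling. Takeno & Iwazaki (2026) remove that phase and obtain an additive dependence on the batch size for GP-BTS. This variant (Chowdhury & Gopalan, 2019) builds a batch sequentially and updates the covariance with each pending point. Karbasi et al. (2021) let Thompson sampling choose its batch lengths, and Wu & Wager (2022) study delays with unstructured arms. Elimination methods achieve an additive cost of $\widetilde O(N)$ through centrally computed designs (Li & Scarlett, 2022; Vakili et al., 2023). Our question is what agents achieve without such coordination. The case for diversity among concurrent agents was made by Dimakopoulou & Van Roy (2018).

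Several of our tools have earlier origins. Abeille & Lazaric (2017) analyze Thompson sampling through the support function of the action set. Gaussian-smoothed maxima serve as potentials in Abernethy et al. (2014), and Abernethy et al. (2015) bound second derivatives of such potentials by first derivatives. Combining a soft maximum with Gaussian integration by parts follows Chatterjee (2005). Lower bounds that reveal one layer per round, and the cube root they produce, go back to Karp et al. (1988) and Nemirovski (1994).

Section 2 defines the model. Section 3 presents the algorithm and its regret bound, and Section 4 gives the lower bound. Appendix A tabulates the comparison with earlier work, and Appendices B and C contain the proofs.

## 2 Concurrent Learning with Linear Rewards

There are $N$ agents, who carry out $T$ evaluations in total. We number the evaluations in order of completion. In evaluation $t$, an agent receives a nonempty compact set $\mathcal A_t$ in the unit ball of $\mathbb R^d$, chooses $a_t\in\mathcal A_t$, and obtains
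$$r_t=\langle a_t,\theta^*\rangle+\eta_t,\qquad \|\theta^*\|\le1 .$$
The sets $\mathcal A_t$ are i.i.d. from an unknown distribution, which includes the case of one fixed set. They have at most $M$ elements, where $2\le M\le\infty$. The noise $\eta_t$ is centered and 1-sub-Gaussian, conditionally on all earlier evaluations and on the current action set and choice. The parameter $\theta^*$ is fixed, and no prior is assumed.

An agent sees the results that were complete when its evaluation began.

**Definition 1.** An *$N$-agent schedule* assigns to each $t\in[T]$ an agent and a number $n(t)\in\{0,\dots,t-1\}$, such that $n(t')\ge t$ whenever $t<t'$ belong to the same agent. Evaluation $t$ may use the results of evaluations $1,\dots,n(t)$.

The *synchronous* schedule has $K$ episodes of $N$ evaluations each, so $T=KN$ and $n(t)=N\lfloor (t-1)/N\rfloor$. Agents with unequal evaluation times give other schedules. We take the schedule to be fixed in advance. A random schedule that is independent of everything else is covered by conditioning.

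**Regret** Let $\Delta_{\mathcal A}(a)=\max_{b\in\mathcal A}\langle b-a,\theta^*\rangle\in[0,2]$. The total expected regret is
$$\mathrm{Regret}(T,N)=\mathbb E\sum_{t=1}^T\Delta_{\mathcal A_t}(a_t).$$

**Empirical Estimation** The shared statistics after $n$ results are
$$V_n=I+\sum_{t\le n}a_ta_t^\top,\qquad \hat\theta_n=V_n^{-1}\sum_{t\le n}a_tr_t .$$
Let $\gamma\ge1$ be a known deterministic upper bound on $\log\det V_T$. The choice $\gamma=d\log(e+T/d)$ is always valid.

We write $\|a\|_\Sigma=\sqrt{a^\top\Sigma a}$. We let $a_{\mathcal A}(\theta)$ be the maximizer of $\langle a,\theta\rangle$ over $\mathcal A$, with ties broken lexicographically. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(edT)$. They never hide $\log M$.

## 3 Algorithm and Regret Bound

> **Algorithm 1: Concurrent Randomized Least Squares.** Fix a noise scale $\beta$. In evaluation $t$, the agent draws a fresh $z_t\sim\mathcal N(0,I)$, forms
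> $$\tilde\theta_t=\hat\theta_{n(t)}+\beta V_{n(t)}^{-1/2}z_t,$$
> and plays $a_t=a_{\mathcal A_t}(\tilde\theta_t)$. On completion it adds $(a_t,r_t)$ to the shared statistics.

This is ordinary linear Thompson sampling, run by each agent as if it were alone.

On the synchronous schedule it has a last-episode form like that of Chen et al. (2025). Let $(V,\hat\theta)$ be the statistics before the last episode, and let $D$ index the data of that episode. Each agent draws $w_i\sim\mathcal N(0,\beta^2)$ and $w_0\sim\mathcal N(0,\beta^2V^{-1})$, and minimizes
$$\sum_{i\in D}\big(r_i+w_i-\langle a_i,\theta\rangle\big)^2+\|\theta-\hat\theta-w_0\|_V^2 .$$
By the normal equations, the minimizer has exactly the law of $\tilde\theta_t$.

### 3.1 Worst-case Regret Bound

Set
$$\ell=\log(eT),\qquad \omega=\min\{\sqrt d,\sqrt{2\log M}\}+\sqrt{2\ell},\qquad \beta_0=\sqrt\ell\,\big(1+\sqrt{\gamma+2\ell}\big).$$

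**Theorem 2.** Let $\beta\ge\beta_0$ and $\Lambda=\log(1+2\beta\omega)$. There is an absolute constant $C$ such that, on every instance and every $N$-agent schedule, Algorithm 1 satisfies
$$\mathrm{Regret}(T,N)\le C\beta\omega\sqrt{\gamma T}+CN\Big(\ell\Lambda+\min\big\{\Lambda\log M,\ (\ell\Lambda^2\gamma)^{1/3}\big\}\Big).\tag{1}$$
In particular, $\beta=\beta_0$ and $\gamma=d\log(e+T/d)$ give
$$\mathrm{Regret}(T,N)=\widetilde O\Big(d\sqrt{T\min\{d,\log M\}}+N\min\{d^{1/3},\log M\}\Big).\tag{2}$$

Since (1) can be used without reference to $d$, it also applies to kernels. There $\tilde\theta_t$ is a Gaussian process posterior sample whose covariance is multiplied by $\beta^2$.

**Corollary 3.** Fix a kernel $k$ on a finite-dimensional cube, with $k(x,x)\le1$ and a Hölder continuous feature map. Squared exponential and Matérn kernels qualify. Let the mean reward $f$ have RKHS norm at most one, and let
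$$\gamma=\max\Big\{1,\ \sup_{x_1,\dots,x_T}\log\det\big(I+[k(x_i,x_j)]_{i,j}\big)\Big\}.$$
Algorithm 1, run with $\beta=\beta_0$ on a grid of size polynomial in $T$, has regret
$$\widetilde O(\gamma\sqrt T)+O\big(N\log^2(eT)\big)$$
against the maximum of $f$ over the cube. The hidden factors depend only on the kernel, the cube and $\log(eT)$.

**Comparison with worst-case regret bounds from earlier work** The first term in (2) is the sequential bound of Agrawal & Goyal (2013), and the first term in Corollary 3 is that of Chowdhury & Gopalan (2017). The second term in (2) improves on the $\widetilde O(Nd)$ of Chan et al. (2021) by a factor of at least $d^{2/3}$, up to logarithms. With polynomially many actions it is $\widetilde O(N)$.

Our scope differs from theirs in two ways: Chan et al. allow adversarial action sets and give high-probability bounds. Our noise scale also exceeds the usual confidence radius by a factor $\sqrt\ell$. We do not improve the leading term, which is larger than that of elimination methods.

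**Why the burn-in is small** The usual analysis writes off every episode in which the design matrix doubles in some direction, and there can be about $d$ such episodes. We track instead the amount $\Phi$ by which the perturbation raises the optimal value on average.

Suppose that an episode measures its own actions accurately and raises $\log\det V$ by $u$. We show that $\Phi$ then falls by a fraction of about $1/\sqrt u$. An episode that explores few directions therefore makes fast progress on $\Phi$, while one that explores many uses up the budget $\sum u\le\gamma$. The two constraints balance at $\gamma^{1/3}$ episodes. A second argument shows that the fraction is also at least about $1/\log M$.

## 4 Perturbed-Greedy Learning and Lower Bound

One might hope to shorten the burn-in with heavier tails or with seeds correlated across agents. To rule this out, we consider the synchronous schedule with one fixed action set $\mathcal A$.

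**Definition 4.** An algorithm is *perturbed-greedy* if, in each episode $k$, it draws nonzero vectors $\tilde\theta_k^1,\dots,\tilde\theta_k^N$ and agent $p$ plays $a_{\mathcal A}(\tilde\theta_k^p)$. The vectors may depend arbitrarily on internal randomness and on the actions and rewards of earlier episodes. They may not otherwise depend on $\mathcal A$.

The class contains Algorithm 1 with any positive noise scale and any regularizer, as well as bootstrap and ensemble methods.

**Theorem 5.** Let $d,K,N\ge1$, $M\ge2$ and $\lambda=\log(20Nd)$. For every perturbed-greedy algorithm there is an instance in $\mathbb R^d$, with standard Gaussian noise and a fixed finite set of at most $M$ actions, on which
$$\mathrm{Regret}(KN,N)\ \ge\ \frac{N}{2000}\,\min\Big\{K,\ \Big(\frac d\lambda\Big)^{1/3},\ \frac{\log M}{\lambda}\Big\}.$$

Suppose that $K\ge\min\{d^{1/3},\log M\}$ and $N\ge d^3K$. Then the first term of (2) is $\widetilde O(N)$. The best worst-case regret of a perturbed-greedy algorithm is therefore
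$$\widetilde\Theta\big(N\min\{d^{1/3},\log M\}\big),$$
and independent Gaussian perturbations attain it.

## A Comparison Table: Earlier Bounds and Ours

| Method | Coordination among agents | Action sets | Additive cost of $N$ agents |
|---|---|---|---|
| Parallel UCB and Thompson sampling (Chan et al., 2021) | None needed | Adversarial | $\widetilde O(Nd)$ |
| Elimination (Li & Scarlett, 2022; Vakili et al., 2023) | Central design | Fixed | $\widetilde O(N)$ |
| Thompson sampling (Theorem 2) | None | Fixed or i.i.d. | $\widetilde O(N\min\{d^{1/3},\log M\})$ |
| Kernel Thompson sampling (Corollary 3) | None | Cube | $O(N\log^2(eT))$ |
| Any perturbed-greedy method (Theorem 5) | Arbitrarily correlated perturbations | Fixed | $\widetilde\Omega(N\min\{d^{1/3},\log M\})$ |

## B Proofs for the Upper Bound

Put $\delta=e^{-\ell}$, so that $T\delta\le1$. Note that $\ell,\omega,\beta,\Lambda\ge1$.

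We compare the algorithm with an ideal agent whose perturbation is centered at $\theta^*$. For $\Sigma\succ0$, draw an action set $\mathcal A$ and, independently, $\zeta\sim\mathcal N(0,\Sigma)$. Write $a_\zeta=a_{\mathcal A}(\theta^*+\zeta)$. We use three deterministic functions of the covariances:

- $\Phi(\Sigma)=\mathbb E\big[\max_{a\in\mathcal A}\langle a,\theta^*+\zeta\rangle-\max_{a\in\mathcal A}\langle a,\theta^*\rangle\big]$, the potential;
- $R(\Sigma)=\mathbb E\,\Delta_{\mathcal A}(a_\zeta)\in[0,2]$, the regret of the ideal agent;
- $W(\Sigma,\Sigma')=\mathbb E\|a_\zeta\|_{\Sigma'}$, the uncertainty that $\Sigma'$ leaves about an action sampled under $\Sigma$.

By Jensen's inequality, $0\le\Phi(\Sigma')\le\Phi(\Sigma)$ whenever $\Sigma'\preceq\Sigma$. The definitions also give
$$R(\Sigma)+\Phi(\Sigma)=\mathbb E\langle a_\zeta,\zeta\rangle.\tag{3}$$

### B.1 Proof of the Main Result: Theorem 2

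*Step 1: reduction to the ideal agent.* Let
$$R_t=R\big(\beta^2V_{n(t)}^{-1}\big),\qquad W_t=W\big(\beta^2V_{n(t)}^{-1},\ \beta^2V_{t-1}^{-1}\big).$$
Let $\mathcal F_t$ be generated by $(\mathcal A_i,z_i,r_i)_{i\le t}$. No agent uses a pending action, so $(\mathcal A_t,z_t)$ is independent of $\mathcal F_{t-1}$.

The event $\|\hat\theta_{n(t)}-\theta^*\|_{V_{n(t)}}\le\beta/\sqrt\ell$ belongs to $\mathcal F_{t-1}$. By Lemma 6 it has probability at least $1-\delta$. On this event, Lemma 8(i) applies in both directions to the conditional law of $\tilde\theta_t$ and to $\mathcal N(\theta^*,\beta^2V_{n(t)}^{-1})$. Off the event, we use $\Delta_{\mathcal A_t}\le2$ and $W_t\le\beta$. Hence
$$\mathbb E\,\Delta_{\mathcal A_t}(a_t)\le8\,\mathbb ER_t+4\delta,\qquad \mathbb EW_t\le8\beta\,\mathbb E\|a_t\|_{V_{t-1}^{-1}}+2\beta\delta.\tag{4}$$

Since $x\le2\log(1+x)$ on $[0,1]$ and $\det V_t=\det V_{t-1}\,(1+\|a_t\|^2_{V_{t-1}^{-1}})$, we have $\sum_t\|a_t\|^2_{V_{t-1}^{-1}}\le2\gamma$. Define $\varepsilon_t=8\omega W_t+4\omega\beta\delta$. By (4) and Cauchy–Schwarz,
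$$\mathbb E\sum_{t=1}^T\varepsilon_t\le64\,\beta\omega\sqrt{2\gamma T}+20\,\beta\omega.\tag{5}$$

*Step 2: the potential along one agent's evaluations.* This step holds on every sample path. Fix an agent, with evaluations $t_1<\dots<t_J$. Put $\Sigma_j=\beta^2V_{n(t_j)}^{-1}$ for $j\le J$, and $\Sigma_{J+1}=\beta^2V_T^{-1}$. By Definition 1,
$$\Sigma_{j+1}\preceq\beta^2V_{t_j-1}^{-1}\preceq\Sigma_j\preceq\beta^2I .$$
In particular $W(\Sigma_j,\Sigma_{j+1})\le W_{t_j}$. Let
$$\Phi_j=\Phi(\Sigma_j),\qquad \psi_j=\log\frac{1+\Phi_j}{1+\Phi_{j+1}}\ge0,\qquad u_j=\log\frac{\det\Sigma_j}{\det\Sigma_{j+1}}\ge0 .$$
Equation (3) and Lemma 7 give $\Phi_1\le2\beta\omega$. Telescoping then yields $\sum_j\psi_j\le\Lambda$ and $\sum_ju_j\le\gamma$.

If $M<\infty$, Lemma 9 gives
$$R(\Sigma_{j+1})+\Phi_{j+1}\le\omega^2(\Phi_j-\Phi_{j+1})+\varepsilon_{t_j}.$$
Apply Lemma 11, sum over $j$, and use $R(\Sigma_1)\le2$ to obtain
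$$\sum_jR_{t_j}\le\sum_j\varepsilon_{t_j}+2+4\omega^2\Lambda.\tag{6}$$

For any $M$, Lemma 10 gives
$$\tfrac18R(\Sigma_j)+\Phi_{j+1}\le\big(6\ell+3\sqrt{\ell u_j}\big)(\Phi_j-\Phi_{j+1})+\varepsilon_{t_j}.$$
Apply Lemma 11 and the inequality $\min\{1,x+y\}\le x+y^{2/3}$ for $x,y\ge0$. This gives
$$\tfrac18R_{t_j}\le\varepsilon_{t_j}+24\,\ell\psi_j+4(9\ell u_j)^{1/3}\psi_j^{2/3}.$$
Hölder's inequality gives $\sum_ju_j^{1/3}\psi_j^{2/3}\le\gamma^{1/3}\Lambda^{2/3}$, so
$$\sum_jR_{t_j}\le8\sum_j\varepsilon_{t_j}+192\,\ell\Lambda+32\,(9\ell\Lambda^2\gamma)^{1/3}.\tag{7}$$

*Step 3: summing over agents.* Add (6) over the $N$ agents, and separately add (7). Take expectations, and use (4), (5) and $\omega^2\le4\log M+4\ell$. The smaller of the two resulting bounds gives (1). Bound (2) follows by substitution. ∎

*Proof of Corollary 3.* By the reproducing property, $f$ is Hölder continuous with the same constants as the feature map. Some grid of size $M$ polynomial in $T$ therefore contains a point within $1/T$ of optimal, for every admissible $f$. Restricting to this grid adds at most one to the regret.

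The features of the grid points span a space of dimension at most $M$. Take $\theta^*$ to be the projection of $f$ onto that space. Sylvester's determinant identity gives $\log\det V_T\le\gamma$. Since $\gamma\le T$, each of $\log M$, $\omega^2$ and $\Lambda$ is $O(\ell)$. Now apply (1). ∎

### B.2 Lemmas for Concentration and Change of Measure

**Lemma 6** (Abbasi-Yadkori et al., 2011, Theorem 2). Under the assumptions of Section 2, with probability at least $1-\delta$, for all $n\ge0$,
$$\|\hat\theta_n-\theta^*\|_{V_n}\le1+\sqrt{\log\det V_n+2\log(1/\delta)}.$$

**Lemma 7 (Selection).** Fix an action set $\mathcal A$. Let $\xi$ be centered Gaussian with covariance $\Xi\preceq\Sigma'\preceq\beta^2I$. Every random $a\in\mathcal A$, however it depends on $\xi$, satisfies
$$\mathbb E\langle a,\xi\rangle\le\omega\,\mathbb E\|a\|_{\Sigma'}+\beta\delta .$$

*Proof.* It suffices to show that $X=\max_{b\in\mathcal A}(\langle b,\xi\rangle-\omega\|b\|_{\Sigma'})^+$ has mean at most $\beta\delta$.

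Suppose that $\omega=\sqrt{2\log M}+\sqrt{2\ell}$. Each $\langle b,\xi\rangle$ has standard deviation at most $\|b\|_{\Sigma'}\le\beta$. With $Z$ standard normal,
$$\mathbb EX\le M\beta\,\mathbb E(Z-\omega)^+\le M\beta e^{-\omega^2/2}\le\beta\delta .$$

Otherwise $\omega=\sqrt d+\sqrt{2\ell}$. Write $\xi=\Xi^{1/2}z$ with $z\sim\mathcal N(0,I)$. By Cauchy–Schwarz, $X\le\beta(\|z\|-\omega)^+$. Gaussian concentration gives $\mathbb P(\|z\|>\sqrt d+x)\le e^{-x^2/2}$, so
$$\mathbb EX\le\beta\int_{\sqrt{2\ell}}^\infty e^{-x^2/2}\,dx\le\beta\delta.\qquad∎$$

**Lemma 8 (Change of Measure).** Let $P=\mathcal N(\mu,\Sigma)$, and suppose that one of the following holds.

(i) $Q=\mathcal N(\mu',\Sigma)$ and $\|\mu-\mu'\|_{\Sigma^{-1}}^2\le1/\ell$.

(ii) $Q=\mathcal N(\mu,\Sigma')$, and the eigenvalues $1+x_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ satisfy $|x_i|\le1/(2\ell)$ and $\sum_ix_i^2\le1/\ell$.

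Then $\mathbb E_QF\le8\,\mathbb E_PF+b\delta$ for every measurable $F$ with $0\le F\le b$.

*Proof.* Let $L=dQ/dP$. In case (i),
$$\log\mathbb E_QL^\ell=\tfrac12\ell(\ell+1)\|\mu-\mu'\|^2_{\Sigma^{-1}}\le\ell .$$
In case (ii), $L$ is distributed under $Q$ as $\prod_i(1+x_i)^{-1/2}e^{x_iZ_i^2/2}$, with independent standard normal $Z_i$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\log\mathbb E_QL^\ell=-\frac12\sum_i\big[\ell\log(1+x_i)+\log(1-\ell x_i)\big]\le\frac{\ell+\ell^2}{2}\sum_ix_i^2\le\ell .$$
In both cases Markov's inequality gives $Q(L>e^2)\le e^{-\ell}=\delta$. Hence $\mathbb E_QF\le e^2\,\mathbb E_PF+b\delta$, and $e^2<8$. ∎

### B.3 Lemmas for the Decrease of the Potential

In Lemmas 9 and 10 we assume $0\prec\Sigma'\preceq\Sigma\preceq\beta^2I$. Both inequalities are linear in the distribution of $\mathcal A$, so we prove them for a fixed set.

**Lemma 9 (Finite Action Sets).** If $M<\infty$, then
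$$R(\Sigma')+\Phi(\Sigma')\le\omega^2\big(\Phi(\Sigma)-\Phi(\Sigma')\big)+3\omega W(\Sigma,\Sigma')+4\beta\delta .$$

*Proof.* Let $w_a=\|a\|_{\Sigma'}$ and $\zeta\sim\mathcal N(0,\Sigma)$. We first bound the effect of a bonus $w_a/\omega$ on the perturbed maximum. For $\tau>0$ and $x\ge0$, define
$$h(x)=\frac1\tau\,\mathbb E\log\sum_{a\in\mathcal A}\exp\big(\tau(\langle a,\theta^*+\zeta\rangle+xw_a)\big).$$
Let $p=p(x,\zeta)$ be the probability vector proportional to the summands. The derivatives of the integrand are bounded, so we may differentiate under the expectation. This gives $h'(x)=\mathbb E\sum_ap_aw_a$ and, by the triangle inequality,
$$h''(x)=\frac\tau2\,\mathbb E\sum_{a,b}p_ap_b(w_a-w_b)^2\le\frac\tau2\,\mathbb E\sum_{a,b}p_ap_b\|a-b\|_{\Sigma'}^2=\tau\,\mathbb E\operatorname{tr}\big(\Sigma'\operatorname{Cov}_p(a)\big).$$

The map $\zeta\mapsto\sum_ap_aa$ has Jacobian $\tau\operatorname{Cov}_p(a)$. By Gaussian integration by parts, the right side above equals
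$$\mathbb E\sum_ap_a\langle a,\xi\rangle,\qquad\text{where }\xi=\Sigma'\Sigma^{-1}\zeta .$$
The covariance of $\xi$ is $\Sigma'\Sigma^{-1}\Sigma'\preceq\Sigma'$. Lemma 7, applied to an action drawn from $p$, therefore yields
$$h''(x)\le\omega h'(x)+\beta\delta .$$

By Grönwall's inequality, $h'(x)\le e\,(h'(0)+\beta\delta/\omega)$ on $[0,1/\omega]$. Integrate over this interval and let $\tau\to\infty$. The soft maximum converges uniformly to the maximum. At $x=0$ the maximizer is almost surely unique, so $h'(0)\to W(\Sigma,\Sigma')$. Thus
$$\mathbb E\max_a\Big\{\langle a,\theta^*+\zeta\rangle+\frac{w_a}\omega\Big\}-\mathbb E\max_a\langle a,\theta^*+\zeta\rangle\le\frac e\omega\Big(W(\Sigma,\Sigma')+\frac{\beta\delta}\omega\Big).\tag{8}$$

Now write $\zeta=\zeta'+\zeta''$, with independent centered Gaussians of covariances $\Sigma'$ and $\Sigma-\Sigma'$. Evaluate the first maximum in (8) at $a'=a_{\mathcal A}(\theta^*+\zeta')$. Since $\mathbb E\langle a',\zeta''\rangle=0$, the left side of (8) is at least $\Phi(\Sigma')-\Phi(\Sigma)+\mathbb Ew_{a'}/\omega$. Hence
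$$\omega\,\mathbb Ew_{a'}\le\omega^2\big(\Phi(\Sigma)-\Phi(\Sigma')\big)+e\,\omega W(\Sigma,\Sigma')+e\beta\delta .$$
Finally, (3) and Lemma 7 give $R(\Sigma')+\Phi(\Sigma')\le\omega\,\mathbb Ew_{a'}+\beta\delta$. ∎

**Lemma 10 (Arbitrary Action Sets).** With $u=\log(\det\Sigma/\det\Sigma')$,
$$\tfrac18R(\Sigma)+\Phi(\Sigma')\le\big(6\ell+3\sqrt{\ell u}\big)\big(\Phi(\Sigma)-\Phi(\Sigma')\big)+8\omega W(\Sigma,\Sigma')+3\omega\beta\delta .$$

*Proof.* We shrink the perturbation in the newly measured directions, by an amount small enough for Lemma 8 to apply. Let
$$S=I-\Sigma^{-1/2}\Sigma'\Sigma^{-1/2},\qquad s=\big(6\ell+3\sqrt{\ell u}\big)^{-1}\le\tfrac16 .$$
The eigenvalues $\sigma_i$ of $S$ lie in $[0,1)$ and satisfy $\sum_i\sigma_i^2\le-\sum_i\log(1-\sigma_i)=u$. For $z\sim\mathcal N(0,I)$, put
$$\zeta=\Sigma^{1/2}z,\qquad \zeta_s=\Sigma^{1/2}(I-sS)z,\qquad \xi=\Sigma^{1/2}(I-S)z .$$
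Then $\zeta-\zeta_s=\frac s{1-s}(\zeta_s-\xi)$. Let $\Sigma_s$ be the covariance of $\zeta_s$. From $(I-S)^2\preceq I-S\preceq(I-sS)^2\preceq I$ we get
$$\operatorname{Cov}(\xi)\preceq\Sigma'\preceq\Sigma_s\preceq\Sigma .$$

Let $a_s=a_{\mathcal A}(\theta^*+\zeta_s)$. Evaluating the maximum in $\Phi(\Sigma)$ at $a_s$ gives
$$\Phi(\Sigma)-\Phi(\Sigma_s)\ge\mathbb E\langle a_s,\zeta-\zeta_s\rangle=\frac s{1-s}\big(\mathbb E\langle a_s,\zeta_s\rangle-\mathbb E\langle a_s,\xi\rangle\big).$$
Apply (3) to the first expectation on the right and Lemma 7 to the second. Since $\Phi(\Sigma')\le\Phi(\Sigma_s)\le\Phi(\Sigma)$, we obtain
$$R(\Sigma_s)+\Phi(\Sigma')\le s^{-1}\big(\Phi(\Sigma)-\Phi(\Sigma')\big)+\omega W(\Sigma_s,\Sigma')+\beta\delta.\tag{9}$$

It remains to replace $\Sigma_s$ by $\Sigma$. The eigenvalues of either matrix relative to the other are $1+x_i=(1-s\sigma_i)^{\pm2}$. Because $s\sigma_i\le1/6$, we have $|x_i|\le3s\sigma_i$. Hence $|x_i|\le1/(2\ell)$ and $\sum_ix_i^2\le9s^2u\le1/\ell$. Lemma 8(ii) therefore applies in both directions, and gives
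$$R(\Sigma)\le8R(\Sigma_s)+2\delta,\qquad W(\Sigma_s,\Sigma')\le8W(\Sigma,\Sigma')+\beta\delta .$$
Substituting these into (9) proves the lemma. ∎

**Lemma 11.** Let $\phi\ge\phi'\ge0$, $b\ge1$, $\varepsilon\ge0$ and $0\le y\le2$. Suppose that $y+\phi'\le b(\phi-\phi')+\varepsilon$. Then, with $\psi=\log\frac{1+\phi}{1+\phi'}$,
$$y\le\varepsilon+4\min\{1,b\psi\}.$$

*Proof.* If $b\psi\ge1/2$, the right side is at least $2$. Otherwise $\psi<1/2$, so $e^\psi-1\le2\psi$. Then
$$b(\phi-\phi')=b(1+\phi')(e^\psi-1)\le2b\psi(1+\phi')\le2b\psi+\phi',$$
which gives $y\le\varepsilon+2b\psi$. ∎

## C Proofs for the Lower Bound

We use three standard tail bounds. If $\chi_m$ is the norm of a standard Gaussian vector in $\mathbb R^m$, and $0<\epsilon<1$, then
$$\mathbb P(\chi_m>2\sqrt m)\le e^{-m/2},\qquad \mathbb P\big(|\chi_m/\sqrt m-1|>\epsilon\big)\le2e^{-m\epsilon^2/4}.\tag{10}$$
If $U$ is uniform on the unit sphere of a $d'$-dimensional subspace, $\|v\|\le1$ and $x>0$, then
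$$\mathbb P(\langle U,v\rangle>x)\le e^{-d'x^2/2}.\tag{11}$$
We write $\bar F(x)=\mathbb P(Z>x)$ for the standard normal tail.

### C.1 Proof of the Main Result: Theorem 5

Let
$$J=\Big\lfloor\tfrac1{500}\min\big\{(d/\lambda)^{1/3},\ (\log M)/\lambda\big\}\Big\rfloor .$$
Since $\max\{\lfloor x\rfloor,1\}\ge x/2$, it suffices to prove a lower bound of $\frac N2\min\{K,\max\{J,1\}\}$.

If $J=0$, take $\mathcal A=\{\pm e_1\}$ and $\theta^*$ uniform on $\mathcal A$. The first episode alone has average regret $N$. From now on, assume $J\ge1$.

*Step 1: a random instance.* The optimal action is hidden behind $J$ layers of worthless actions, each slightly narrower than the one before. Set
$$\epsilon=\frac1{8J},\quad m=\lceil1000J^2\lambda\rceil,\quad q=20\sqrt{J\lambda},\quad L=\Big\lceil\frac\lambda{\bar F(q)}\Big\rceil,\quad \rho_j=1-\frac{j-1}{2J}.$$
For $j\in[J]$ and $i\in[L]$, draw independent $G_j\in\mathbb R^{d\times m}$ and $g_{j,i}\in\mathbb R^m$ with standard normal entries. Layer $j$ is
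$$\mathcal B_j=\Big\{\frac{\rho_j\,G_jg_{j,i}}{4\sqrt{dm}}:\ i\in[L]\Big\}.$$

We have $Jm\le1001J^3\lambda\le d/2$. The orthogonal complement of all columns of $G_1,\dots,G_J$ thus has dimension at least $d/2$. Draw $\theta^*$ uniformly from its unit sphere, and let
$$\mathcal A=\{\theta^*\}\cup\mathcal B_1\cup\dots\cup\mathcal B_J .$$
Every action in a layer has mean reward zero and regret one.

For $q\ge3$, we have $\bar F(q)\ge e^{-q^2/2}/(2q\sqrt{2\pi})\ge e^{-q^2}$. Therefore
$$|\mathcal A|\le JL+1\le3J\lambda\,e^{400J\lambda}\le e^{402J\lambda}\le M .$$
The norm $\|G_jg_{j,i}\|$ is distributed as a product $\chi_d\chi_m$. By (10), all actions lie in the unit ball except with probability at most
$$2JLe^{-m/2}\le2e^{402J\lambda-500J^2\lambda}<\tfrac14 .$$
We call the instance *valid* when they do. On histories containing longer actions, extend the algorithm arbitrarily.

*Step 2: a truncated run.* Let $K'=\min\{K,J\}$. Run the algorithm for $K'$ episodes with the same internal randomness and reward noise as in the real run, but offer only $\mathcal B_1\cup\dots\cup\mathcal B_k$ in episode $k$. All rewards in this run are pure noise.

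Let $v_k^p$ be agent $p$'s vector in episode $k$ of this run, normalized to unit length. It is a function of the internal randomness, the noise, and layers $1,\dots,k-1$. Hence it is independent of $(G_j,(g_{j,i})_i)$ for every $j\ge k$. Moreover, conditionally on all the Gaussian draws and on the truncated run, $\theta^*$ is still uniform on its sphere.

Apply Lemma 12 and (11), and take a union bound. The following hold for all $k\le K'$, $p\le N$ and $k\le j\le J$:
$$(1-\epsilon)\frac{\rho_jq}{4\sqrt d}\le\max_{a\in\mathcal B_j}\langle a,v_k^p\rangle\le(1+\epsilon)^2\frac{\rho_jq}{4\sqrt d},\qquad \langle\theta^*,v_k^p\rangle\le2\sqrt{\frac\lambda d}.\tag{12}$$
The probability that any of them fails is at most $NJ(4J+1)e^{-\lambda}\le5Nd\,e^{-\lambda}=1/4$.

*Step 3: the two runs agree.* Assume (12). For $j>k$ we have $\rho_j\le(1-4\epsilon)\rho_k$, and $(1-4\epsilon)(1+\epsilon)^2<1-\epsilon$. In direction $v_k^p$, layer $k$ therefore strictly beats every later layer. It also strictly beats $\theta^*$, because
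$$(1-\epsilon)\frac{\rho_kq}{4\sqrt d}\ge\frac78\cdot\frac12\cdot\frac{20\sqrt\lambda}{4\sqrt d}>2\sqrt{\frac\lambda d}.$$
Thus the maximizers over $\mathcal A$ are the same as the maximizers over the first $k$ layers. By induction on $k$, the real run coincides with the truncated run for $K'$ episodes, and its regret is at least $NK'$.

With probability at least $1/2$, the instance is valid and (12) holds. By averaging, some fixed valid instance has expected regret at least $NK'/2$. ∎

### C.2 Lemma for the Width of a Layer

**Lemma 12.** With the parameters above, for each $j$ and each fixed unit vector $v$, with probability at least $1-4e^{-\lambda}$,
$$(1-\epsilon)\,q\sqrt m\le\max_{i\le L}\langle G_jg_{j,i},v\rangle\le(1+\epsilon)^2q\sqrt m .$$

*Proof.* The vector $G_j^\top v$ is standard Gaussian in $\mathbb R^m$. Conditioning on it shows that the maximum is distributed as $\chi_m\max_{i\le L}Z_i$, with independent standard normal $Z_i$.

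Since $m\epsilon^2/4\ge\lambda$, (10) gives $|\chi_m/\sqrt m-1|\le\epsilon$ except with probability $2e^{-\lambda}$.

Next, $\lambda\le L\bar F(q)\le2\lambda$. Hence
$$\mathbb P\big(\max_iZ_i<q\big)\le e^{-L\bar F(q)}\le e^{-\lambda}.$$
Finally, $\bar F(q+x)\le e^{-qx}\bar F(q)$ for $x\ge0$, and $\epsilon q^2=50\lambda$. Therefore
$$\mathbb P\big(\max_iZ_i>(1+\epsilon)q\big)\le L\bar F(q)e^{-\epsilon q^2}\le2\lambda e^{-50\lambda}\le e^{-\lambda}.$$
A union bound over these events completes the proof. ∎
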